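\documentclass[11pt, reqno]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{THE COST OF STATIONARITY FOR MARKOV PROCESSES WITH VANISHING AGE-DEPENDENT TRANSITION RATES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the time-average cost problem for a finite state process whose jump rate out of state $i$, at a large age $y$ and under action $u$, behaves like $a_i(u)/y$. We assume irreducibility, a bounded cost that converges at large ages, and generic positive exponents. Let $b=\min_i\max_u a_i(u)$. If $b\geq 1$, nothing is lost by using stationary controls, that is, functions of the state and the age. If $b<1$, we give formulas for the optimal cost over all controls and over stationary controls. With two states, two actions and costs in $\{0,1\}$, the first can be $0$ while the second is arbitrarily close to $1$. When the two differ and a single state realises the optimum, an optimal control must change its stationary rule at least $(1-o(1))\log\log T/\log\gamma$ times in expectation up to time $T$. The constant $\gamma$ is explicit and best possible. For the two-state example we find the whole trade-off between the cost and the number of changes.
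\end{abstract}

\section{Introduction}
This paper concerns the controlled Markov processes with age-dependent transition rates studied by Ghosh and Saha \cite{GS}. In their model the jump rates and the running cost depend on the state, on the action, and on the age, which is the time since the last jump. They admit only stationary controls, which are functions of the state and the age, and they argue by analogy with Markov and semi-Markov decision processes that this restriction is natural \cite[Remark 3.1]{GS}. Their standing assumption (A2) bounds the total jump rate away from zero. We ask how far their average cost theory can extend when the rates decay with the age. The critical decay is of order $1/y$, which gives sojourn times with power tails. An example shows what changes there.

A device is either under repair (state $0$) or in working order (state $1$). A working device may be left idle or put under load. It fails more often under load, but only then is it productive. Long repairs tend to go on, and a device that has lasted long tends to last longer. For numbers $0<a<b<\sigma\leq1$ the model is
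\begin{equation}\label{example}
\begin{aligned}
\lambda_{01}(y,u)&=\frac{b}{1+y}, & c(0,y,u)&=1,\\
\lambda_{10}(y,\mathrm{idle})&=\frac{a}{1+y}, & c(1,y,\mathrm{idle})&=1,\\
\lambda_{10}(y,\mathrm{load})&=\frac{\sigma}{1+y}, & c(1,y,\mathrm{load})&=0.
\end{aligned}
\end{equation}
Put $\gamma=(\sigma-a)/(\sigma-b)$. We show that the infimum of the long-run average cost over stationary controls is $1/\gamma$, which tends to $1$ as $b\downarrow a$. A controller who can also read the calendar pays $0$. It suffices to idle the device after each repair for a burn-in period, and to lengthen this period on rare occasions. Call a change of the stationary rule a \emph{revision}. If $\rho\log\log T$ revisions are allowed in expectation up to time $T$, at times that may depend on the whole history, then the optimal cost is exactly
\[
\gamma^{-1}(1-\rho\log\gamma)^+ .
\]

We now describe the general results, which hold under assumptions (B1)--(B4) of Section 2. Suppose that at large ages the total jump rate out of $i$ is about $a_i(u)/y$ and the cost is about $c_i(u)$. Extend $a_i$ and $c_i$ linearly to mixed actions $\nu$, and set
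\begin{equation}\label{Phi}
\begin{gathered}
b=\min_i\max_u a_i(u),\qquad D=\{i:\min_u a_i(u)\leq b\},\\
\Phi_i(s)=\min\{c_i(\nu):a_i(\nu)\leq s\},\qquad \Phi(s)=\min_{i\in D}\Phi_i(s),
\end{gathered}
\end{equation}
with $\min\emptyset=\infty$. Thus $b$ is the exponent of the heaviest tail that the controller cannot avoid. If $b<1$, the optimal cost is $\Phi(1)$ over all controls and $\Phi(b)$ over stationary controls (Theorem \ref{values}). If $b\geq1$, the two optimal costs agree (Theorem \ref{nogap}). When they differ and only one state attains $\Phi(1)$, the number of revisions needed for optimality is of order $\log\log T$, and we find the sharp constant (Theorem \ref{revisions}). It also follows that, when the two costs differ, the average cost HJB equation proposed in \cite[Section 5]{GS} has no smooth solution of sublinear growth.

Some earlier work should be recalled. The classical average cost theory of semi-Markov decision processes, for example \cite{FHT,Jas}, uses finite mean sojourn times. For $b<1$ this fails under every control. Occupation times of uncontrolled processes with power tails go back to Lamperti \cite{Lam}, and it is classical that the state with the heaviest tail of infinite mean takes almost all the time. That stationary policies can fail on an infinite state space is also well known. Fisher and Ross \cite{FR} gave a denumerable model in which a nonstationary rule beats every stationary one, and Ross \cite{Ross} gave one with no $\varepsilon$-optimal randomised stationary policy. Mayr and Munday \cite{MM} determined which kinds of counters are needed, in the worst case over denumerable models, for pathwise mean payoff objectives. What we add is the exact size of the loss throughout a class of models, and the exact amount of nonstationarity that removes it. Schedules with about $\log\log T$ updates are familiar from batched bandit problems \cite{PRCS}. There they serve to learn unknown parameters, whereas here the model is known.

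Section 2 sets out the model and the assumptions. Section 3 contains estimates for the discounted cost at small discount factors. The two optimal average costs are computed in Section 4, and revisions are treated in Section 5.

\section{The Model and Preliminaries}
Let $S$ be a finite set with at least two elements and $U$ a compact metric space. Let $\mathcal{P}(U)$ be the set of probability measures on $U$. For a function $\varphi$ on $U$ and $\nu\in\mathcal{P}(U)$ we write $\varphi(\nu)=\int\varphi\,d\nu$. We are given rates $\lambda_{ij}(y,u)\geq0$ for $i\neq j$ and a cost $c(i,y,u)$. Put $\lambda_i=\sum_{j\neq i}\lambda_{ij}$. The following conditions are assumed from now on.

\medskip
\noindent\textbf{(B1)}\quad The functions $\lambda_{ij}$ and $c$ are continuous in $(y,u)$, $\lambda_i\leq M<\infty$, and $0\leq c\leq1$.

\medskip
\noindent\textbf{(B2)}\quad There are $\delta>0$ and a strongly connected directed graph on $S$ such that $\lambda_{ij}\geq\delta$ on $[0,1]\times U$ for each edge $(i,j)$.

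\medskip
\noindent\textbf{(B3)}\quad As $y\to\infty$, $y\lambda_i(y,u)\to a_i(u)\in(0,\infty)$ and $c(i,y,u)\to c_i(u)$, uniformly in $u$.

\medskip
\noindent The limits are continuous in $u$. Write $a_i^-=\min_u a_i(u)$ and $a_i^+=\max_u a_i(u)$.

\medskip
\noindent\textbf{(B4)}\quad For every $i$ we have $a_i^-\neq1$, and $a_i^-\neq a_j^+$ for all $j\neq i$.

\medskip
The state $X_t$ and the age $Y_t$ are constructed from a Poisson random measure as in \cite[Section 2]{GS}. We allow any filtration $(\mathcal{F}_t)$ relative to which this measure is Poisson, and let $\mathcal F_0$ carry a uniform random variable for randomisation. A \emph{control} $\bU=\{U_t\}$ is a predictable $\mathcal{P}(U)$-valued process. The age grows at unit speed and returns to $0$ at each jump. Jumps from $i$ to $j$ have intensity $\one\{X_{t-}=i\}\lambda_{ij}(Y_{t-},U_t)$. Unless stated otherwise, the process starts from $(i_0,0)$ for a fixed, arbitrary $i_0$, so that $Y_t\leq t$. We put $T_0=0$ and denote the jump times by $T_1<T_2<\cdots$.

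A control is \emph{Markov} if $U_t$ is a measurable function of $(t,X_{t-},Y_{t-})$. It is \emph{stationary} if $U_t=\bu(X_{t-},Y_{t-})$ for a measurable $\bu$. A \emph{piecewise stationary} control is specified by stopping times $0=\tau_0\leq\tau_1\leq\cdots\leq\infty$ tending to infinity, together with random stationary controls $\bu_k$ that are jointly measurable with respect to $\mathcal{F}_{\tau_k}$ and their arguments. It uses $\bu_k$ on $(\tau_k,\tau_{k+1}]$. Its number of revisions and its revision rate are
\[
N(T)=\#\{k\geq1:\tau_k\leq T\},\qquad \rho(\bU)=\liminf_{T\to\infty}\frac{\E N(T)}{\log\log T}.
\]
Revisions may occur in the middle of a sojourn.

Write $c_t=c(X_t,Y_t,U_t)$ and
\[
J_\alpha(\bU)=\E\int_0^\infty e^{-\alpha t}c_t\,dt,\qquad
J(\bU)=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tc_t\,dt.
\]
The criterion $J$ is that of \cite[Remark 4.2]{GS}. The ratio criterion used elsewhere in \cite{GS} is unavailable when mean sojourn times are infinite. Let
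\[
V_\alpha=\inf_{\bU}J_\alpha(\bU),\qquad g^*=\inf_{\bU}J(\bU),\qquad g_{\rm s}=\inf_{\bu\ {\rm stationary}}J(\bu).
\]
The usual Abelian inequality gives
\begin{equation}\label{abel}
\limsup_{\alpha\downarrow0}\alpha J_\alpha(\bU)\leq J(\bU),\qquad\text{and so}\qquad
\limsup_{\alpha\downarrow0}\alpha V_\alpha\leq g^*\leq g_{\rm s}.
\end{equation}

Under a stationary control $\bu$ a sojourn in $i$ has survival function
\[
G_i(y)=G_i^{\bu}(y)=\exp\Bigl(-\int_0^y\lambda_i(s,\bu(i,s))\,ds\Bigr).
\]
By (B1) and (B3), uniformly in $\bu$,
\begin{equation}\label{power}
y^{-a_i^+-o(1)}\leq G_i(y)\leq y^{-a_i^-+o(1)}\qquad(y\to\infty).
\end{equation}
The letter $C$ denotes constants that depend only on the model. Fix $q\in(0,1/2)$ with $2q<\min_ia_i^-$. At all large ages the jump intensity is at least $2q/(1+y)$. Hence, under any control, a sojourn of age $y$ reaches age $y'$ with conditional probability at most $C((1+y)/(1+y'))^{2q}$. If $\eta_t$ is the first jump time after $t\geq1$ and $Y_t\leq t$, it follows that
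\begin{equation}\label{residual}
\mathbb{P}(\eta_t>xt\mid\mathcal{F}_t)\leq Cx^{-2q},\qquad x\geq1.
\end{equation}

\section{Discounted Cost for Small Discount Factors}
We first reduce an arbitrary control to a stationary one at a fixed discount factor. This is the standard occupation measure argument, see \cite{Bor}, written for the present model. For a control $\bU$ let
\[
\mu_i=\E\sum_{k\geq0}e^{-\alpha T_k}\one\{X_{T_k}=i\},
\]
which is at most $1+M/\alpha$.

\begin{lem}\label{occ}
For every control $\bU$ and $0<\alpha\leq1$ there is a stationary control $\bu$, which can be taken to be $\bU$ if $\bU$ is stationary, such that
\begin{equation}\label{occupation}
\E\int_0^\infty e^{-\alpha t}f(X_t,Y_t,U_t)\,dt=\sum_i\mu_i\int_0^\infty e^{-\alpha y}G_i^{\bu}(y)f(i,y,\bu(i,y))\,dy
\end{equation}
for all bounded measurable $f$ on $S\times[0,\infty)\times U$. Moreover
\begin{equation}\label{balance}
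\mu_j=\one\{j=i_0\}+\sum_{i\neq j}\mu_i\int_0^\infty e^{-\alpha y}G_i^{\bu}(y)\lambda_{ij}(y,\bu(i,y))\,dy,
\end{equation}
and $\mu_i\leq K\mu_j$ for all $i,j$, where $K=(e^{1+M}/\delta)^{|S|}$.
\end{lem}
\begin{proof}
Let $m_i(y)$ be the total mass of the measure
\[
\E\sum_ke^{-\alpha T_k}\one\{X_{T_k}=i,\ T_{k+1}-T_k>y\}\,U_{T_k+y}(\cdot),
\]
and let $\bu(i,y)$ be its normalisation, defined arbitrarily if the mass is zero. Fubini's theorem gives \eqref{occupation} with $m_i(y)$ in place of $\mu_iG_i^{\bu}(y)$. Now sum the predictable process $e^{-\alpha(t-Y_{t-})}\one\{X_{t-}=i,\,Y_{t-}\leq y\}$ over the jump times and compensate. We obtain
\[
\mu_i-m_i(y)=\int_0^ym_i(s)\lambda_i(s,\bu(i,s))\,ds,
\]
so $m_i=\mu_iG_i^{\bu}$. Compensating the discounted number of jumps into $j$ and using \eqref{occupation} gives \eqref{balance}. For an edge $(i,j)$ in (B2), equation \eqref{balance} yields $\mu_j\geq\delta e^{-1-M}\mu_i$. Strong connectivity gives the last assertion.
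\end{proof}

For a stationary control $\bu$ put
\[
L_i(\alpha)=\int_0^\infty e^{-\alpha y}G_i(y)\,dy.
\]
Let $\bar c_i$, $z_i$ and $\nu_i\in\mathcal P(U)$ be the means of $c(i,y,\bu(i,y))$, $y\lambda_i(y,\bu(i,y))$ and $\bu(i,y)$ under the probability density $e^{-\alpha y}G_i(y)/L_i$. Since $G_i'=-\lambda_iG_i$, integration by parts gives
\begin{equation}\label{z}
z_i=1+\alpha L_i'(\alpha)/L_i(\alpha)\leq1.
\end{equation}
This identity underlies all the lower bounds below. For a general control the same symbols refer to the $\bu$ of Lemma \ref{occ}. With $w_i=\alpha\mu_iL_i$, that lemma gives
\begin{equation}\label{weights}
\sum_iw_i=1,\qquad \alpha J_\alpha=\sum_iw_i\bar c_i,\qquad w_i\leq KL_i/L_j\quad\text{for all }i,j.
\end{equation}
By \eqref{power}, uniformly over controls,
\begin{equation}\label{Lbounds}
\alpha^{a_i^+-1+o(1)}\leq L_i(\alpha)\leq\alpha^{\min(a_i^-,1)-1-o(1)}\qquad(\alpha\downarrow0).
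\end{equation}
Fix a state $j_b$ with $a_{j_b}^+=b$.

\begin{lem}\label{limits}
Suppose $b<1$. Let $\alpha_n\to0$ and let $\bU^n$ be arbitrary controls. Pass to a subsequence along which, for all $i$, $w_i\to\hat w_i$, $\nu_i\to\hat\nu_i$ weakly, and $L_i$ converges in $(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\hat w_i>0$, then $i\in D$ and $L_i\to\infty$.
\item[(ii)] If $L_i\to\infty$, then $\bar c_i\to c_i(\hat\nu_i)$ and $z_i\to a_i(\hat\nu_i)\leq1$.
\end{enumerate}
Consequently $\alpha_nJ_{\alpha_n}(\bU^n)\to\sum_i\hat w_ic_i(\hat\nu_i)\geq\Phi(1)$.
\end{lem}
\begin{proof}
By \eqref{Lbounds}, $L_{j_b}\geq\alpha_n^{b-1+o(1)}\to\infty$, and $L_i/L_{j_b}\to0$ whenever $L_i$ is bounded or $a_i^->b$. So (i) follows from \eqref{weights}. If $L_i\to\infty$, the density $e^{-\alpha_ny}G_i/L_i$ gives vanishing mass to bounded sets of ages. As $c$ and $y\lambda_i$ are bounded, (ii) follows from (B3) and \eqref{z}. The last assertion follows from (i), (ii) and \eqref{weights}.
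\end{proof}

As in \cite[Section 3]{GS}, we say that $\bu^n\to\bu$ if
\[
\int_0^\infty\varphi(y,\bu^n(i,y))\,dy\to\int_0^\infty\varphi(y,\bu(i,y))\,dy
\]
for all $i$ and all $\varphi\in L^1([0,\infty);C(U))$. Every sequence of stationary controls has a convergent subsequence \cite[Chapter 4]{Dav}. The embedded transition matrix of $\bu$ has entries $\int_0^\infty G_i\lambda_{ij}\,dy$. It is stochastic by \eqref{power} and irreducible by (B2). Let $\pi^{\bu}$ be its invariant distribution, which is strictly positive.

\begin{lem}\label{pi}
Let $\alpha_n\to0$, let $\bU^n$ be controls, and suppose that the stationary controls $\bu^n$ given by Lemma \ref{occ} converge to $\bu$. Then $G_i^{\bu^n}\to G_i^{\bu}$ pointwise, and
\[
\int_0^{\bar y}e^{-\alpha_ny}G_i^{\bu^n}(y)\varphi(y,\bu^n(i,y))\,dy\to\int_0^{\bar y}G_i^{\bu}(y)\varphi(y,\bu(i,y))\,dy
\]
for $\bar y<\infty$ and bounded continuous $\varphi$. Moreover $\mu_i/\sum_j\mu_j\to\pi_i^{\bu}$.
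\end{lem}
\begin{proof}
The first assertion follows from the definition of convergence, and the second then follows by bounded convergence. We have $\int_{\bar y}^\infty G_i\lambda_{ij}\,dy\leq G_i(\bar y)$, which is uniformly small for large $\bar y$. So the integrals in \eqref{balance} converge to the embedded transition probabilities of $\bu$. Also $\sum_j\mu_j\geq1/(\alpha_n\max_jL_j)\to\infty$ by \eqref{weights} and \eqref{Lbounds}. Dividing \eqref{balance} by $\sum_j\mu_j$ shows that every limit point of the normalised vector $\mu$ is invariant, and hence equals $\pi^{\bu}$.
\end{proof}

\section{Infinite Horizon Average Cost}
We begin with the upper bounds. They rest on a criterion for the process to spend most of its time in one state at large ages.

\begin{lem}\label{time}
For a stationary control, any initial state of age $0$, $i\in S$, $T\geq1$ and $0\leq\bar y\leq T$,
\begin{equation}\label{badtime}
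\frac1T\,\E\int_0^T\one\{X_t\neq i\text{ or }Y_t<\bar y\}\,dt\leq e^2K\,\frac{\int_0^{\bar y}G_i+\sum_{j\neq i}\int_0^TG_j}{\int_0^TG_i}.
\end{equation}
\end{lem}
\begin{proof}
Take $\alpha=1/T$. Then $\one\{t\leq T\}\leq e\,e^{-\alpha t}\one\{Y_t\leq T\}$. Apply \eqref{occupation}, and note that $\alpha\mu_j\leq K\alpha\mu_i\leq K/L_i\leq eK/\int_0^TG_i$ for every $j$.
\end{proof}

Let $u_i^-$ and $u_i^+$ be actions attaining $a_i^-$ and $a_i^+$. Put
\[
\beta_i=\min\bigl(1,\ \min_{j\neq i}a_j^+\bigr).
\]
If $u_j^+$ is used at all ages in a state $j\neq i$, then
\begin{equation}\label{others}
\int_0^TG_j\leq T^{1-\beta_i+o(1)}.
\end{equation}
When $b<1$ and $i\in D$ we have $a_i^-\leq b\leq\beta_i$, and so $a_i^-<\beta_i$ by (B4).

\begin{lem}\label{constant}
If $a_i^-<\beta_i$, then $g_{\rm s}\leq\Phi_i(\beta_i)$.
\end{lem}
\begin{proof}
Suppose first that $a_i(\nu)<\beta_i$. Use $\nu$ in state $i$ and $u_j^+$ in each $j\neq i$, at all ages. Then $\int_0^TG_i=T^{1-a_i(\nu)+o(1)}$. By \eqref{others}, the right side of \eqref{badtime} tends to $0$ for each fixed $\bar y$. By (B3) the average cost is $c_i(\nu)$. A measure with $a_i(\nu)=\beta_i$ is approximated by mixing it with a small weight on $u_i^-$.
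\end{proof}

The next lemma replaces the budget $\beta_i$ by $1$, at the price of rare revisions.

\begin{lem}\label{markov}
Suppose $b<1$. Let $i\in D$ and $a=a_i^-$, and let $\nu$ satisfy $\sigma:=a_i(\nu)\leq1$. Let $\gamma_1>1$ satisfy
\begin{equation}\label{gamma1}
a+\sigma(\gamma_1-1)<\beta_i\gamma_1,
\end{equation}
as every $\gamma_1$ close enough to $1$ does. Then there is a piecewise stationary Markov control with $J=c_i(\nu)$ and $N(T)\leq\log\log T/\log\gamma_1$ for all $T\geq e$.
\end{lem}
\begin{proof}
For $k\geq1$ put $t_k=\exp(\gamma_1^k)$ and $\bar y_k=t_k/k$. Let $\bu_k$ use $u_j^+$ in each state $j\neq i$. In state $i$ let it use $u_i^-$ below age $\bar y_k$ and $\nu$ from that age on. Put $t_0=0$ and $\bu_0=\bu_1$. A sojourn that begins in $[t_k,t_{k+1})$ is said to have index $k$, and is controlled by $\bu_k$ throughout. This control is Markov, since the current sojourn began at $t-Y_{t-}$. It is piecewise stationary, with $\tau_k$ the first jump time in $[t_k,\infty)$ for $k\geq1$. As $\tau_k\geq t_k$, the bound on $N(T)$ follows.

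Fix $R>1$. We claim that the right side of \eqref{badtime}, for the control $\bu_k$ and $\bar y=\bar y_k$, tends to $0$ as $k\to\infty$, uniformly in $T\in[t_k,Rt_{k+1}]$.

Write $T=t_k^\theta$, so that $1\leq\theta\leq\gamma_1+o(1)$. Since $\bar y_k=t_k^{1-o(1)}$, we have $G_i(T)=t_k^{-a-\sigma(\theta-1)+o(1)}$. Using $\int_0^TG_i\geq TG_i(T)$ and \eqref{others}, for $j\neq i$ we get
\[
\frac{\int_0^TG_j}{\int_0^TG_i}\leq t_k^{\,a+\sigma(\theta-1)-\beta_i\theta+o(1)}.
\]
Apart from the $o(1)$, the exponent is affine in $\theta$ and negative at both $\theta=1$ and $\theta=\gamma_1$. So these terms tend to $0$ uniformly.

Under the constant action $u_i^-$ we have $(yG_i)'=(1-a+o(1))G_i$ with $a<1$. Therefore
\[
\int_0^{\bar y_k}G_i\sim\frac{\bar y_kG_i(\bar y_k)}{1-a}.
\]
On the other hand, for fixed $x>1$ and $k\geq x$, under $\bu_k$,
\[
\int_0^TG_i\geq\int_{\bar y_k}^{x\bar y_k}G_i=\bar y_kG_i(\bar y_k)\Bigl(\int_1^xv^{-\sigma}dv+o(1)\Bigr).
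\]
The last integral is at least $\log x$, because $\sigma\leq1$. As $x$ is arbitrary, the claim follows.

Now let $T\to\infty$. The sojourns that begin in $(T/R,T]$ have at most two indices $k$. These indices tend to infinity and satisfy $t_k\leq T\leq Rt_{k+1}$. Between $\tau_k$ and $\tau_{k+1}$ the process agrees with one started at age $0$ and controlled by $\bu_k$. By the claim and Lemma \ref{time}, these sojourns spend an expected time $o(T)$ in $[0,T]$ outside the set $\{X_t=i,\,Y_t\geq\bar y_k\}$. On that set the cost is $c_i(\nu)+o(1)$. All earlier sojourns are over by time $\eta_{T/R}$, and \eqref{residual} with $x=\sqrt R$ gives
\[
\E[\eta_{T/R}\wedge T]\leq(R^{-1/2}+CR^{-q})T.
\]
Letting $T\to\infty$ and then $R\to\infty$ proves that $J=c_i(\nu)$.
\end{proof}

For the lower bounds we use Lagrange multipliers. By the minimax theorem,
\[
\Phi_i(s)=\sup_{p\geq0}\min_u\,[c_i(u)+p(a_i(u)-s)].
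\]
Hence, by (B3), for any real $g\leq\Phi_i(s)$ and any $\varepsilon>0$ there are $p_i\geq0$ and $y_0$ such that
\begin{equation}\label{multiplier}
c(i,y,u)\geq g-\varepsilon-p_i\bigl(y\lambda_i(y,u)-s\bigr)\qquad(y\geq y_0,\ u\in U).
\end{equation}

\begin{thm}\label{values}
Assume (B1)--(B4) and $b<1$. Then
\[
g^*=\lim_{\alpha\downarrow0}\alpha V_\alpha=\Phi(1),\qquad g_{\rm s}=\Phi(b).
\]
The cost $g^*$ is attained by a Markov control with $N(T)=O(\log\log T)$.
\end{thm}
\begin{proof}
Lemma \ref{limits} gives $\liminf\alpha V_\alpha\geq\Phi(1)$, and Lemma \ref{markov} gives a control of cost $\Phi(1)$. With \eqref{abel} this proves the assertions about $g^*$. Lemma \ref{constant} gives $g_{\rm s}\leq\Phi_i(\beta_i)\leq\Phi_i(b)$ for each $i\in D$.

Suppose now that a stationary control $\bu$ has $J(\bu)<\Phi(b)-3\varepsilon$ for some $\varepsilon>0$. The functions $G_i$ are then the same for all $\alpha$, so \eqref{z} can be used as a differential equation. For $i\in D$ choose $p_i$ as in \eqref{multiplier}, with $s=b$ and $g=\Phi(b)$. Integrating against $e^{-\alpha y}G_i$ and using \eqref{z}, we find
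\begin{equation}\label{integrated}
L_i\bar c_i\geq(\Phi(b)-\varepsilon)L_i-p_i\bigl((1-b)L_i+\alpha L_i'\bigr)-O(1).
\end{equation}
Put
\[
L=\sum_{i\in S}\pi_i^{\bu}L_i,\qquad Q=\sum_{i\in D}\pi_i^{\bu}p_iL_i.
\]
By \eqref{Lbounds}, $L\geq\alpha^{b-1+o(1)}\to\infty$, and $L_i=o(L)$ for $i\notin D$. By \eqref{weights} and Lemma \ref{pi},
\[
\alpha J_\alpha(\bu)=L^{-1}\sum_i\pi_i^{\bu}L_i\bar c_i+o(1).
\]
Summing \eqref{integrated} with weights $\pi_i^{\bu}$ and using \eqref{abel}, we obtain for all small $\alpha$
\begin{equation}\label{ode}
(1-b)Q+\alpha Q'\geq\varepsilon L.
\end{equation}
Since $Q'\leq0$, this implies $Q\geq\varepsilon L\geq\alpha^{b-1+o(1)}$. But $\varepsilon L\geq\varepsilon'Q$ with $\varepsilon'=\varepsilon/(1+\max_ip_i)$, so \eqref{ode} also shows that $\alpha^{1-b-\varepsilon'}Q$ is nondecreasing near $0$. Thus $Q=O(\alpha^{b-1+\varepsilon'})$, a contradiction.
\end{proof}

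The gap disappears when $b$ reaches $1$.

\begin{thm}\label{nogap}
Assume (B1)--(B4) and $b\geq1$. Then $g^*=g_{\rm s}=\lim_{\alpha\downarrow0}\alpha V_\alpha$.
\end{thm}
\begin{proof}
By \eqref{abel} it is enough to show that $v:=\liminf\alpha V_\alpha\geq g_{\rm s}$. Here $\beta_i=1$ for all $i$. If $a_i^-<1$, Lemma \ref{constant} gives $g_{\rm s}\leq\Phi_i(1)$. Otherwise $a_i^->1$ by (B4), and $\Phi_i(1)=\infty$. So for $\varepsilon>0$, inequality \eqref{multiplier} holds in every state with $s=1$ and $g=g_{\rm s}$. For any stationary control,
\[
\int_{\bar y}^\infty e^{-\alpha y}G_i\,(y\lambda_i-1)\,dy=-\int_{\bar y}^\infty e^{-\alpha y}(yG_i)'\,dy\leq\bar yG_i(\bar y).
\]
Therefore, for $\bar y\geq y_0$,
\begin{equation}\label{truncate}
L_i(\bar c_i-g_{\rm s}+\varepsilon)\geq\int_0^{\bar y}e^{-\alpha y}G_i\,(c-g_{\rm s}+\varepsilon)\,dy-p_i\bar yG_i(\bar y).
\end{equation}

Choose $\alpha_n\to0$ and $\bU^n$ with $\alpha_nJ_{\alpha_n}(\bU^n)\to v$. Let $\bu^n$ be given by Lemma \ref{occ}, and put $\pi_i^n=\mu_i/\sum_j\mu_j$. Since $L_i\geq1/(1+M)$, we may assume that $\bu^n\to\bu$ and that $\Lambda_n:=\sum_i\pi_i^nL_i\to\Lambda\in(0,\infty]$. By \eqref{weights},
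\begin{equation}\label{ratio}
\alpha_nJ_{\alpha_n}(\bU^n)-g_{\rm s}+\varepsilon=\Lambda_n^{-1}\sum_i\pi_i^nL_i(\bar c_i-g_{\rm s}+\varepsilon).
\end{equation}
If $\Lambda=\infty$, then \eqref{truncate} with $\bar y=y_0$ gives $v\geq g_{\rm s}-\varepsilon$.

If $\Lambda<\infty$, Lemma \ref{pi} and Fatou's lemma show that each $G_i^{\bu}$ is integrable. Hence $\bar yG_i^{\bu}(\bar y)\to0$ as $\bar y\to\infty$, and the renewal reward theorem gives
\[
\frac{\sum_i\pi_i^{\bu}\int_0^\infty G_i^{\bu}(y)c(i,y,\bu(i,y))\,dy}{\sum_i\pi_i^{\bu}\int_0^\infty G_i^{\bu}(y)\,dy}=J(\bu)\geq g_{\rm s}.
\]
Insert \eqref{truncate} into \eqref{ratio}, let $n\to\infty$ using Lemma \ref{pi}, and then let $\bar y\to\infty$. Again $v\geq g_{\rm s}-\varepsilon$. As $\varepsilon$ is arbitrary, the proof is complete.
\end{proof}

\begin{ex}\label{ex}
The model \eqref{example} satisfies (B1)--(B4). Its parameter $b$ is the number in \eqref{Phi}, $D=\{0,1\}$, and
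\[
c_1(\nu)=\frac{\sigma-a_1(\nu)}{\sigma-a}.
\]
Hence $g^*=0$ and $g_{\rm s}=(\sigma-b)/(\sigma-a)=1/\gamma$.
\end{ex}

\begin{rem}
Under (B1)--(B4), a bound $\lambda_i\geq m/(1+y)$ with $m>1$ excludes a gap, by Theorem \ref{nogap}. No such bound with $0<m<1$ limits the gap at all: take $a=m$, $\sigma=1$ and $b\downarrow m$ in Example \ref{ex}.
\end{rem}

\begin{rem}
When $g^*<g_{\rm s}$, the equation
\[
g=\frac{\partial h}{\partial y}(i,y)+\min_u\Bigl[c(i,y,u)+\sum_{j\neq i}\lambda_{ij}(y,u)\{h(j,0)-h(i,y)\}\Bigr]
\]
of \cite[Section 5]{GS} has no solution with $h(i,\cdot)\in C^1$ and $h(i,y)=o(y)$. Indeed, Dynkin's formula would give
\[
\E\int_0^Tc_t\,dt\geq gT+h(i_0,0)-\E h(X_T,Y_T)
\]
for every control, with equality for a stationary control that selects a minimiser measurably. Since $Y_T\leq T$, this would force $g^*=g=g_{\rm s}$.
\end{rem}

\section{Number of Revisions}
We now bound the number of revisions from below. For a stationary control $\bu$ and $r\geq1$, let
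\[
A_{\bu}(r)=r^{-1}J_{1/r}(\bu),
\]
computed from the initial point $(i_0,0)$. On $[e,\infty)$ we measure time by
\[
\omega(dr)=\frac{dr}{r\log r}=d\log\log r.
\]
On this scale the cost of a stationary control at time $r$ is described by $A_{\bu}(r)$, whenever and wherever the control was started.

\begin{lem}\label{transfer}
Let $e\leq t\leq T$. Start the process at time $t$ from $(j,y)$ with $y\leq t$, and use a stationary control $\bu$. Then
\[
\Bigl|\E\int_t^T\bigl(c_r-A_{\bu}(r)\bigr)\,\omega(dr)\Bigr|\leq\frac{C}{\log t}.
\]
\end{lem}
\begin{proof}
Let $\zeta$ be the time of the first jump into $i_0$ after $t$. Each edge in (B2) has embedded probability at least $\delta e^{-M}$. So the number of sojourns between $\eta_t$ and $\zeta$ has mean at most $C$. Given the past at its beginning, each of these sojourns has $q$th moment at most $C$. By \eqref{residual} and subadditivity of $x^q$ we get $\E\zeta^q\leq Ct^q$. Jensen's inequality then gives
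\begin{equation}\label{logmoment}
\E\log(\zeta/t)\leq C.
\end{equation}

Let $f(v)\in[0,1]$ be the expected cost at time $v$ under $\bu$, for the process started from $(i_0,0)$ at time $0$. Define kernels on $(0,\infty)$ by
\[
k(v)=\frac{\one\{t\leq v\leq T\}}{v},\qquad k_\zeta(v)=\frac{\one\{v\leq T-\zeta\}}{v+\zeta},\qquad \tilde k(v)=\frac{e^{-v/T}-e^{-v/t}}{v}.
\]
By the strong Markov property at $\zeta$, the quantity $\E\int_t^Tc_r\,dr/r$ differs from $\E\int fk_\zeta$ by at most $\E\log(\zeta/t)$. By Fubini's theorem, $\int_t^TA_{\bu}(r)\,dr/r=\int f\tilde k$.

We have $\int_0^tk_\zeta\leq1$, $k_\zeta\leq k$ on $[t,\infty)$, and $\int k-\int k_\zeta\leq\log(\zeta/t)$. Hence $\|k-k_\zeta\|_1\leq2+\log(\zeta/t)$. Also
\[
\|k-\tilde k\|_1\leq2\int_0^\infty\bigl|e^{-v}-\one\{v\leq1\}\bigr|\,\frac{dv}{v}<\infty.
\]
With \eqref{logmoment} this gives $|\E\int_t^T(c_r-A_{\bu}(r))\,dr/r|\leq C$ for all $T\geq t$. The second mean value theorem, applied to the decreasing factor $1/\log r$, completes the proof.
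\end{proof}

For the rest of this section we make one more assumption.

\medskip
\noindent\textbf{(B5)}\quad $b<1$, $\Phi(1)<\Phi(b)$, and exactly one state $i\in D$ has $\Phi_i(1)=\Phi(1)$.

\medskip
\noindent The letter $i$ now denotes this state. Put
\[
a=a_i^-,\qquad \sigma=\min\{a_i(\nu):c_i(\nu)\leq g^*\},\qquad \gamma=\frac{\sigma-a}{\sigma-b}.
\]
Since $\Phi_i(b)>g^*=\Phi_i(1)$, we have $b<\sigma\leq1$. In particular $a_i^+>b$, so $j_b\neq i$ and $\beta_i=b$. Thus $a<b$ and $\gamma>1$. Note that $j_b\in D$, and let
\[
\Delta=\min_{j\in D\setminus\{i\}}\Phi_j(1)-g^*>0.
\]
We consider numbers $\sigma'\in(b,\sigma]$ and $p>0$ such that
\begin{equation}\label{slope}
p(\sigma'-a)\leq\Delta,\qquad c_i(\nu)\geq g^*+p(\sigma'-a_i(\nu))^+\quad\text{whenever }a_i(\nu)\leq1.
\end{equation}
For each $\sigma'\in(b,\sigma)$ this holds with a small $p$, because $\Phi_i(\sigma')>g^*$. The next lemma says that a single stationary control can remain nearly optimal only over an interval of bounded $\omega$-length.

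\begin{lem}\label{onerule}
Assume (B5) and \eqref{slope}. Let $0<\varepsilon<\sigma'-b$ and put
\[
b'=b+\varepsilon,\qquad\kappa=p(\sigma'-b'),\qquad \ell=\log\frac{\sigma'-a+\varepsilon}{\sigma'-b'}.
\]
There is $t_*\geq e$ such that for every stationary $\bu$ and all $t_*\leq t\leq t'$,
\[
\int_t^{t'}A_{\bu}(r)\,\omega(dr)\geq(g^*+\kappa-\varepsilon)\,\omega([t,t'])-\kappa\ell.
\]
\end{lem}
\begin{proof}
Define $\xi(r)$ by $L_i(1/r)=r^{1-\xi(r)}$, and let $z(r)$ be the value of $z_i$ at $\alpha=1/r$. A dot denotes the derivative with respect to $\log\log r$. Identity \eqref{z} becomes
\begin{equation}\label{xidot}
\dot\xi=z-\xi.
\end{equation}
By \eqref{Lbounds}, $\xi\geq a-\varepsilon$ for large $r$, uniformly in $\bu$. We claim that, for large $r$ and uniformly in $\bu$,
\begin{equation}\label{cases}
A_{\bu}(r)\geq g^*-\varepsilon+
\begin{cases}
p(\sigma'-z(r))^+&\text{if }\xi(r)<b',\\
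\Delta&\text{if }\xi(r)\geq b'.
\end{cases}
\end{equation}
If not, take a violating sequence with $r_n\to\infty$ that stays in one of the two cases, and apply Lemma \ref{limits}. Every $j\neq i$ with $\hat w_j>0$ has $c_j(\hat\nu_j)\geq g^*+\Delta$.

In the second case $w_i\leq KL_i/L_{j_b}\leq r_n^{-\varepsilon+o(1)}\to0$. So the limiting cost is at least $g^*+\Delta$, a contradiction.

In the first case $L_i\to\infty$, because $b'<1$. Hence $z\to\hat z:=a_i(\hat\nu_i)\in[a,1]$. By \eqref{slope}, both $c_i(\hat\nu_i)$ and $g^*+\Delta$ are at least $g^*+p(\sigma'-\hat z)^+$. So is the limiting cost, which is again a contradiction. This proves \eqref{cases}.

Consider the locally Lipschitz function
\[
H(r)=-\log\bigl(\sigma'-\min(\xi(r),b')\bigr).
\]
For large $r$ its values lie in a fixed interval of length $\ell$. Where $\xi<b'$, equation \eqref{xidot} gives
\[
\kappa(1-\dot H)=p(\sigma'-b')\,\frac{\sigma'-z}{\sigma'-\xi}\leq p(\sigma'-z)^+.
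\]
Almost everywhere on $\{\xi\geq b'\}$ we have $\dot H=0$, and $\kappa\leq\Delta$ by \eqref{slope}. Thus \eqref{cases} yields
\[
A_{\bu}\geq g^*-\varepsilon+\kappa(1-\dot H)
\]
almost everywhere. Integration against $\omega$ proves the lemma.
\end{proof}

\begin{thm}\label{revisions}
Assume (B1)--(B5).
\begin{enumerate}
\item[(i)] If $\sigma'\in(b,\sigma]$ and $p>0$ satisfy \eqref{slope}, then every piecewise stationary control satisfies
\begin{equation}\label{lower}
J(\bU)\geq g^*+p(\sigma'-b)\Bigl(1-\rho(\bU)\log\frac{\sigma'-a}{\sigma'-b}\Bigr).
\end{equation}
\item[(ii)] Every piecewise stationary control with $J(\bU)=g^*$ has
\[
\E N(T)\geq(1-o(1))\frac{\log\log T}{\log\gamma}.
\]
\item[(iii)] For each $\gamma_1\in(1,\gamma)$ there is a piecewise stationary Markov control with $J=g^*$ and $N(T)\leq\log\log T/\log\gamma_1$ for all $T\geq e$.
\end{enumerate}
\end{thm}
\begin{proof}
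For (i) we may assume $\rho(\bU)<\infty$, so that $\E N(T)<\infty$ for all $T$. Take $\varepsilon,\kappa,\ell,t_*$ as in Lemma \ref{onerule}. Let $T>t_*$ and put $s_k=(\tau_k\vee t_*)\wedge T$. The intervals $(s_k,s_{k+1}]$, $0\leq k\leq N(T)$, partition $(t_*,T]$, and $\bu_k$ is used on the $k$th of them.

The event $E_k=\{\tau_k\leq T\}=\{\tau_k\leq s_k\}$ belongs to $\mathcal{F}_{s_k}$, and on it $\bu_k$ is known at time $s_k$. Let $W(\bu,t,j,y)$ be the expectation in Lemma \ref{transfer}. On $E_k$ consider the process that is driven by the same Poisson measure and keeps $\bu_k$ for ever after $s_k$. It agrees with the actual process up to $s_{k+1}$. Its strong Markov property at $s_k$ and $s_{k+1}$ gives
\begin{align*}
&\E\Bigl[\one_{E_k}\int_{s_k}^{s_{k+1}}\bigl(c_r-A_{\bu_k}(r)\bigr)\,\omega(dr)\Bigr]\\
&\quad=\E\Bigl[\one_{E_k}\bigl\{W(\bu_k,s_k,X_{s_k},Y_{s_k})-W(\bu_k,s_{k+1},X_{s_{k+1}},Y_{s_{k+1}})\bigr\}\Bigr]\\
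&\quad\geq-\frac{2C}{\log t_*}\,\mathbb{P}(E_k).
\end{align*}
Lemma \ref{onerule} applies pathwise to each interval, and $\sum_k\mathbb{P}(E_k)=1+\E N(T)$. Summing over $k$, we obtain
\[
\E\int_{t_*}^Tc_r\,\omega(dr)\geq(g^*+\kappa-\varepsilon)\,\omega([t_*,T])-\Bigl(\kappa\ell+\frac{2C}{\log t_*}\Bigr)\bigl(1+\E N(T)\bigr).
\]
The density of $\omega$ is decreasing, and $\E\int_0^rc_t\,dt\leq(J(\bU)+o(1))r$. So integration by parts bounds the left side by $(J(\bU)+o(1))\log\log T$. Divide by $\log\log T$ and let $T\to\infty$ along a sequence that realises $\rho(\bU)$. Then let $t_*\to\infty$, and finally $\varepsilon\downarrow0$. This gives \eqref{lower}.

If $J(\bU)=g^*$, then \eqref{lower} gives $\rho(\bU)\log\frac{\sigma'-a}{\sigma'-b}\geq1$ for each $\sigma'\in(b,\sigma)$. Letting $\sigma'\uparrow\sigma$ proves (ii).

For (iii) apply Lemma \ref{markov} to a measure $\nu$ with $a_i(\nu)=\sigma$ and $c_i(\nu)=g^*$. Since $\beta_i=b$, condition \eqref{gamma1} reads $\gamma_1<\gamma$.
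\end{proof}

In the example of the introduction, the bound \eqref{lower} gives the exact value at every revision rate up to $1/\log\gamma$.

\begin{thm}\label{tradeoff}
In the model \eqref{example}, for every $\rho\geq0$,
\[
\inf\{J(\bU):\bU\text{ piecewise stationary},\ \rho(\bU)\leq\rho\}=\frac{(1-\rho\log\gamma)^+}{\gamma}.
\]
\end{thm}
\begin{proof}
By Example \ref{ex}, (B5) holds with $i=1$, $g^*=0$ and $\Delta=1$, and the numbers $a,\sigma,\gamma$ of this section are those of the introduction. Condition \eqref{slope} holds with $\sigma'=\sigma$ and $p=1/(\sigma-a)$. So \eqref{lower} and $J\geq0$ give the lower bound.

For the upper bound take $\gamma_1\in(1,\gamma)$ and $\varepsilon>0$, and toss a coin at time $0$. With probability $\min(1,\rho\log\gamma_1)$ use the control of Theorem \ref{revisions}(iii). Otherwise use for ever a stationary control of cost at most $1/\gamma+\varepsilon$. Then $\E N(T)\leq\rho\log\log T$ for $T\geq e$, and
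\[
J\leq(1-\rho\log\gamma_1)^+(1/\gamma+\varepsilon).
\]
Let $\gamma_1\uparrow\gamma$ and $\varepsilon\downarrow0$.
\end{proof}

\section{Conclusions}
For rates of order $1/y$ satisfying (B1)--(B4), we have determined when the restriction to stationary controls leaves the optimal average cost unchanged. This happens exactly when $b\geq1$, or when $b<1$ and $\Phi(b)=\Phi(1)$. In the remaining case the loss is $\Phi(b)-\Phi(1)$, and it can be almost the full range of the cost. Under (B5), removing the loss takes an order of $\log\log T$ revisions, with sharp constant $1/\log\gamma$.

Some cases are not covered. The formulas can fail without (B4). For instance, two uncontrolled states with equal rates $b/(1+y)$, $b<1$, and costs $0$ and $1$ have $\alpha J_\alpha\to1/2$, although $\Phi(b)=0$. We have also not determined the least revision rate when several states attain $\Phi(1)$, nor the full trade-off of Theorem \ref{tradeoff} for general models.

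\end{document}
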